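# Equi-regular equality systems under metric subregularity: their feasible sets and a reduction to two equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which closed sets in $\mathbb R^n$ can be described near a point by Clarke regular equality constraints with a metrically subregular residual, and how many constraints are needed. For infinite families we require regularity at the point to be uniform in the index, since otherwise every closed set qualifies. We characterize these sets by two conditions on the contingent and paratingent cones. We show that each of them is described, with an error bound, by two Lipschitz equations that are regular at the point. One equation is not enough in general. For uniformly lower-$C^1$ families, two equations that are regular at every point reproduce the residual up to the factor $2n+1$, without any subregularity assumption. As applications, we obtain a Karush-Kuhn-Tucker rule for weak efficiency in terms of the two equations, and we prove that the complementarity set of a closed convex cone has such a description at the origin only when the cone is polyhedral.

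**Key words:** SIP, equality constraint, Clarke regularity, metric subregularity, paratingent cone

## INTRODUCTION

Semi-infinite programming (SIP) usually allows infinitely many inequalities but only finitely many scalar equalities. Huy, Tinh, Tung and Oanh [1] admitted an arbitrary family of equalities $h_j=0$. Their constraint qualification asks, among other things, that each $h_j$ be Clarke regular and that $H=\sup_j|h_j|$ be directionally metrically subregular in the sense of Gfrerer [2]. This raises two questions. Which feasible sets do these two assumptions allow? Do infinitely many such equalities describe more sets than finitely many?

Answers are known for other types of constraints. One regular inequality with an error bound describes exactly the Clarke regular sets, for which the distance function can be used [3, Example 8.53]. Nondegenerate smooth equalities describe $C^1$ manifolds, which Bigolin and Greco [4] characterized by tangent and paratingent cones, following Severi, Tierno and others. Czarnecki and Gudovich [5] treated nondegenerate Lipschitz inequalities, and Pokorný and Rataj [6] studied sublevel sets of differences of convex functions. Lourenço [7] studied error bounds for a single face of a cone. Reduction to one convex and one reverse convex constraint is familiar from Tuy's canonical form [8], where error bounds are not the concern.

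Regular equalities fall outside these results. For instance, the convex equation $\max\{-x_1,-x_2\}=0$ has an error bound, but its solution set is neither Clarke regular nor a smooth manifold. We know of no earlier characterization, even for finitely many equalities. A finite system can be replaced by $\max_jh_j=\sum_jh_j=0$, but the constant in the error bound grows with the number of equations, so this does not settle the infinite case.

We answer both questions for families that are regular at the reference point uniformly in $j$. Section *Preliminaries* defines this property and proves two lemmas. Section *Main results* contains the characterization and the reduction to two equations (Theorem 3.1), an optimality condition (Corollary 3.1), a quantitative reduction (Theorem 3.2), and the application to complementarity (Theorem 3.3).

## PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, and $d_S$ for the distance to a set $S$. If $C$ is a closed convex cone, then $d_C$ is sublinear. For $x_0\in S$, the contingent and paratingent cones are
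$$T(S,x_0)=\{\lim (y_k-x_0)/t_k:\ y_k\in S,\ t_k\downarrow0\},$$
$$PT(S,x_0)=\{\lim (y_k-x_k)/t_k:\ x_k,y_k\in S,\ x_k\to x_0,\ t_k\downarrow0\}.$$

Let $f$ be Lipschitz near $x_0$ and put $\Delta_tf(x,v)=(f(x+tv)-f(x))/t$. The Clarke derivative $f^\circ(x_0,v)=\limsup_{x\to x_0,\,t\downarrow0}\Delta_tf(x,v)$ is the support function of the Clarke subdifferential $\partial_Cf(x_0)$. The function is *regular* at $x_0$ if, for every $v$, the limit $f'(x_0,v)=\lim_{t\downarrow0}\Delta_tf(x_0,v)$ exists and equals $f^\circ(x_0,v)$ [9].

**Definition 2.1.** A nonempty family $(h_j)_{j\in J}$ is *equi-regular* at $x_0$ if it has a common Lipschitz constant on a neighborhood of $x_0$ and $\limsup_{s\downarrow0}\chi(s,v)\le0$ for every $v$, where
$$\chi(s,v)=\limsup_{x\to x_0,\ t\downarrow0}\ \sup_{j\in J}\big[\Delta_th_j(x,v)-\Delta_sh_j(x_0,v)\big].$$

For one function this is Clarke regularity. The property is stable under finite unions of families, so every finite family of regular functions has it. Convex families with a common Lipschitz constant $L$ have it, because for $t\le s$ the bracket is at most $2L|x-x_0|/s$. By the mean value theorem, so do equi-Lipschitz differentiable families whose gradients are equicontinuous at $x_0$.

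**Definition 2.2.** Let $S\subset\mathbb R^n$ be closed, $x_0\in S$ and $H=\sup_j|h_j|$. The family $(h_j)$ is a *subregular description* of $S$ at $x_0$ if there are $\tau>0$ and a neighborhood $U$ of $x_0$ such that $H=0$ on $S\cap U$ and $d_S\le\tau H$ on $U$.

Thus $S$ coincides with $H^{-1}(0)$ near $x_0$, and $H$ is metrically subregular at $x_0$. By compactness of the unit sphere, the latter is equivalent to directional metric subregularity in every direction.

**Example 2.1.** For any closed $S\ni x_0$, the functions $h_j=\max\{d_S-1/j,0\}$, $j\ge1$, satisfy $H=d_S$. Each vanishes near $x_0$ and is therefore regular there. Hence regularity without uniformity places no restriction on $S$.

**Lemma 2.1.** *Let $C$ be a closed convex cone and $e\in C$. Then $d_C(a-e/2)=o(|a-e|)$ as $a\to e$ in $C$.*

***Proof.*** It suffices to consider $a_k=e+\delta_kv_k\in C$ with $\delta_k\downarrow0$ and convergent unit vectors $v_k$. If $\delta_k\le\delta_l/2$, then
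$$e/2+\delta_kv_l=(1/2-\delta_k/\delta_l)e+(\delta_k/\delta_l)a_l\in C.$$
Hence $d_C(a_k-e/2)/\delta_k\le|v_k-v_l|$. Let $k\to\infty$ and then $l\to\infty$. □

The next lemma replaces a remainder term by one that obeys the triangle inequality.

**Lemma 2.2.** *Let $\varepsilon:[0,\infty)\to[0,\infty)$ be bounded and nondecreasing, with $\varepsilon(r)\to0$ as $r\downarrow0$. There is a pseudometric $\rho$ on $\mathbb R^n$, bounded by a multiple of the Euclidean metric, such that*
$$\rho(a,b)\ge\varepsilon(\max\{|a|,|b|\})\,|a-b|\ \text{ for all }a,b,\qquad \rho(a,b)=o(|a-b|)\ \text{ as }a,b\to0.$$

***Proof.*** The function $\omega(r)=2\inf_{s>0}[\varepsilon(s)+\min\{1,r/s\}\sup\varepsilon]$ is bounded, concave and nondecreasing. It satisfies $\omega\ge2\varepsilon$ and $\omega(0^+)=0$. Put
$$\rho(a,b)=\big|\omega(|a|)a-\omega(|b|)b\big|.$$
Let $|a|\ge|b|$, $\alpha=\omega(|a|)$ and $\beta=\omega(|b|)$. Then $\rho(a,b)$ differs from $\alpha|a-b|$ by at most $(\alpha-\beta)|b|$. We have $(\alpha-\beta)|b|\le\alpha|a|-\beta|b|\le\rho(a,b)$. Concavity gives $\alpha|b|\le\beta|a|$, so also $(\alpha-\beta)|b|\le\alpha|a-b|$. Therefore $\frac\alpha2|a-b|\le\rho(a,b)\le2\alpha|a-b|$. □

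## MAIN RESULTS

Let $S\subset\mathbb R^n$ be closed and $x_0\in S$. Throughout, we write
$$T=T(S,x_0),\qquad C=\operatorname{cl}\operatorname{co}T.$$

**Definition 3.1.** The set $S$ is *facial* at $x_0$ if there is $\kappa\ge1$ with the following properties.

(F1) For every $\varepsilon>0$ there is $r>0$ such that, for all $x,y\in S\cap B(x_0,r)$ and $w\in B(x_0,r)$,
$$d_S(w)\le\kappa\,[d_C(w-x)+d_C(y-w)]+\varepsilon\,(|w-x|+|y-w|).$$

(F2) $d_T(v)\le\kappa\, d_C(v)$ for all $v\in PT(S,x_0)$.

By (F1), a point lying between two points of $S$ in the preorder defined by $C$ is close to $S$. By (F2), a limiting secant direction that is close to $C$ is close to $T$. The name is explained by inequality (2) below, which shows that $T$ is a union of faces of $C$.

**Proposition 3.1.** *If (F1) holds, then*
$$d_S(x_0+w)=d_T(w)+o(|w|)\quad\text{as }w\to0,\tag{1}$$
$$d_T(w)\le\kappa\,[d_C(w)+d_C(v-w)+d_T(v)]\quad\text{for all }v,w\in\mathbb R^n.\tag{2}$$

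***Proof.*** Let $x_0=0$. By compactness of the unit sphere, $d_C(y)\le d_T(y)=o(|y|)$ as $y\to0$ in $S$. In particular, $\liminf_{t\downarrow0}d_S(tw)/t\ge d_T(w)$ for every $w$.

Fix a unit vector $e\in T$ and put $\phi(t)=d_S(te)/t$, so that $\liminf_{t\downarrow0}\phi(t)=0$. We show that $\phi(t)\to0$. By Lemma 2.1, every sufficiently small $\delta\in(0,1)$ satisfies
$$d_C(a-e/2)\le\delta/(8\kappa)\quad\text{for all } a\in C\text{ with } |a-e|\le\delta.$$
Fix such a $\delta$ and suppose that $\phi(t)\le\delta$. Choose $y\in S$ with $|y-te|\le\delta t$, and let $a$ be the projection of $y/t$ onto $C$. Then $|a-e|\le\delta$ and $|y-ta|=d_C(y)=o(t)$. For $s\in[1/4,1/2]$, condition (F1) with $x=0$ and $w=ste$ gives
$$d_S(ste)\le\kappa t\,d_C(a-e/2)+o(t)\le\delta t/8+o(t),$$
with remainders uniform in $y$ and $s$.

Hence there is $t_0>0$ such that $t\le t_0$ and $\phi(t)\le\delta$ imply $\phi\le\delta$ on $[t/4,t/2]$. Such a $t$ exists, and iteration gives $\phi\le\delta$ on $(0,t/2]$. Thus $\phi(t)\to0$.

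It follows that $d_S(tw)/t\to d_T(w)$ for every $w$. These functions of $w$ are $1$-Lipschitz, so the convergence is uniform on the unit sphere. This proves (1).

Let $z\in T$ be nearest to $v$. By (1), there are $y_t\in S$ with $y_t=tz+o(t)$. Apply (F1) to the points $0,y_t\in S$ and $tw$, divide by $t$, and let $t\downarrow0$. We get $d_T(w)\le\kappa[d_C(w)+d_C(z-w)]$, which implies (2). □

**Theorem 3.1.** *For a closed set $S\subset\mathbb R^n$ and $x_0\in S$, the following are equivalent.*

*(i) $S$ has a subregular description at $x_0$ by a family, of any cardinality, that is equi-regular at $x_0$.*

*(ii) $S$ is facial at $x_0$.*

*(iii) There are Lipschitz functions $p,q:\mathbb R^n\to\mathbb R$, regular at $x_0$ and vanishing on $S$, such that $p\ge0$ and*
$$d_S\le p-q\quad\text{on }\mathbb R^n.$$

***Proof.*** Let $x_0=0$. Since $p-q\le2\max\{|p|,|q|\}$, (iii) implies (i). Steps 1 and 2 show that (i) implies (ii), and Steps 3 to 6 show that (ii) implies (iii).

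**Step 1.** Let $L$ be a common Lipschitz constant, let $\tau$ be as in Definition 2.2, and set
$$\sigma(v)=\limsup_{x\to0,\ t\downarrow0}\ \sup_j\Delta_th_j(x,v).$$
This function is positively homogeneous and satisfies $|\sigma(v)|\le L|v|$. It is subadditive because $\Delta_th_j(x,v+v')=\Delta_th_j(x+tv',v)+\Delta_th_j(x,v')$. For small $s>0$,
$$\sigma(v)\le\chi(s,v)+H(sv)/s\le\chi(s,v)+L\,d_S(sv)/s.$$
Hence $\sigma\le0$ on $T$. By sublinearity, $\sigma\le0$ on $C$, and so $\sigma\le Ld_C$.

Consequently, for each $\varepsilon>0$, all $j$, and all $a,b$ in a neighborhood of $0$ independent of $j$,
$$h_j(b)-h_j(a)\le L\,d_C(b-a)+\varepsilon|b-a|.\tag{3}$$
Indeed, if pairs $a_k,b_k\to0$ violated (3), a cluster point $v$ of $(b_k-a_k)/|b_k-a_k|$ would satisfy $\sigma(v)\ge Ld_C(v)+\varepsilon$.

For $x,y\in S$, inequality (3) bounds $h_j(w)$ when applied to $(x,w)$, and bounds $-h_j(w)$ when applied to $(w,y)$. Since $d_S\le\tau H$, we obtain (F1) with $\kappa=\max\{1,\tau L\}$.

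**Step 2.** Let $v=\lim(y_k-x_k)/t_k\in PT(S,0)$. As $h_j(x_k)=h_j(y_k)=0$ for large $k$,
$$\sup_j|\Delta_{t_k}h_j(x_k,v)|\le L\,|v-(y_k-x_k)/t_k|\to0.$$
Therefore $\sup_j(-h_j(sv)/s)\le\chi(s,v)$. By (3), we also have $\sup_jh_j(sv)/s\le Ld_C(v)+o(1)$. Thus $\limsup_{s\downarrow0}H(sv)/s\le Ld_C(v)$. Together with (1) and $d_S\le\tau H$, this gives (F2).

**Step 3.** Assume (ii). By (F2) and compactness of the unit sphere,
$$d_T(y-x)\le\kappa\, d_C(y-x)+o(|y-x|)\quad\text{as }x,y\to0\text{ in }S.$$
Let $\varepsilon(r)$ be the least $\varepsilon\ge0$ such that the inequality in (F1) and the inequalities
$$d_T(y-x)\le\kappa\, d_C(y-x)+\varepsilon|y-x|,\qquad|d_S(w)-d_T(w)|\le\varepsilon|w|$$
hold for all $x,y\in S$ and $w\in\mathbb R^n$ with $|x|,|y|,|w|\le r$. This function is nondecreasing and at most $1$. It tends to $0$ with $r$, by (F1), the preceding estimate and (1).

Let $\rho$ be given by Lemma 2.2 for the function $r\mapsto2\varepsilon(3r)$, and put
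$$D(a,b)=d_C(b-a)+\rho(a,b).$$
Then $D(a,c)\le D(a,b)+D(b,c)$. For all $x,y\in S$ and $w\in\mathbb R^n$ we have
$$d_S(w)\le\kappa\,[D(x,w)+D(w,y)],\tag{4}$$
$$d_T(y-x)\le\kappa\, D(x,y),\tag{5}$$
$$|d_S(w)-d_T(w)|\le\rho(0,w).\tag{6}$$
Only (4) needs comment. If $|w-x|\ge|y-w|$ and $r=\max\{|x|,|w|\}$, then $|y|\le3r$. The remainder in (F1) is then at most $2\varepsilon(3r)|w-x|\le\rho(x,w)$. In the other case it is at most $\rho(w,y)$.

We shall use the following test for regularity. Suppose that $\pi$ is finite and sublinear, $c\ge0$, $u(0)=0$, and for all $a,b$,
$$u(b)-u(a)\le\pi(b-a)+c\rho(a,b),\qquad u(a)\ge\pi(a)-c\rho(0,a).\tag{7}$$
Then $u$ is Lipschitz, and $u^\circ(0,v)\le\pi(v)\le\liminf_{t\downarrow0}u(tv)/t$. So $u$ is regular at $0$.

**Step 4.** Define $p_0(w)=\inf_{x\in S}D(x,w)$. It is nonnegative, vanishes on $S$, and satisfies $p_0(b)-p_0(a)\le D(a,b)$. For $x\in S$, inequality (6) gives $d_C(x)\le\rho(0,x)$, while
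$$D(x,w)\ge d_C(w)-d_C(x)+\rho(0,x)-\rho(0,w).$$
Hence
$$p_0(w)\ge d_C(w)-\rho(0,w).\tag{8}$$
By the test (7), $p_0$ is Lipschitz and regular at $0$.

**Step 5.** Put $\mu=(n+1)\kappa$ and $\varphi=\mu d_C-d_T$. Let $\pi_0$ be the convex hull of $\varphi$. By Carathéodory's theorem [10, Corollary 17.1.5] and positive homogeneity,
$$\pi_0(v)=\inf\Big\{\sum_{k=0}^n\varphi(w_k):\ w_0+\dots+w_n=v\Big\}.$$
For any such decomposition, (2) and the subadditivity of $d_C$ give
$$d_T(w_k)\le\kappa\Big[\sum_{l=0}^nd_C(w_l)+d_T(v)\Big],\qquad k=0,\dots,n.$$
Summing over $k$ yields $\sum_k\varphi(w_k)\ge-\mu d_T(v)$. Hence $\pi_0$ is finite and sublinear, and
$$-\mu d_T\le\pi_0\le\mu d_C-d_T.\tag{9}$$

**Step 6.** Let $x,y\in S$, $a\in\mathbb R^n$ and $E=D(x,a)+D(a,y)$. Apply (2) with $w=y-a$ and $v=y-x$, and then use (5):
$$d_T(y-a)\le\kappa(E+\kappa E)\le2\kappa^2E.$$
By (4) and (9), it follows that $d_S(a)-\pi_0(y-a)\le\lambda E$, where $\lambda=\kappa+2\mu\kappa^2$. Put $\pi=\pi_0+\lambda d_C$. Taking the infimum over $x$, we obtain
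$$d_S(a)\le\lambda p_0(a)+\pi(y-a)+\lambda\rho(a,y)\qquad(a\in\mathbb R^n,\ y\in S).\tag{10}$$

Set $M=\lambda+\mu$ and $p=Mp_0$. In the manner of McShane's extension formula [11], define
$$q(w)=\inf_{a\in\mathbb R^n}\big\{p(a)-d_S(a)+\pi(w-a)+(M+1)\rho(a,w)\big\}.$$
By (6), (8) and (9),
$$p(a)-d_S(a)\ge Md_C(a)-d_T(a)-(M+1)\rho(0,a)\ge\pi(a)-(M+1)\rho(0,a).$$
The subadditivity of $\pi$ and the triangle inequality for $\rho$ now give
$$q(w)\ge\pi(w)-(M+1)\rho(0,w).$$
So $q$ is finite, and its definition yields $q(b)-q(a)\le\pi(b-a)+(M+1)\rho(a,b)$.

The choice $a=w$ shows that $q\le p-d_S$. By (10), $q\ge0$ on $S$. Hence $q$ vanishes on $S$, and by the test (7) it is Lipschitz and regular at $0$. This proves (iii). □

The next example shows that the number two cannot be lowered.

**Example 3.1.** The convex equations $\max\{-x_1,-x_2\}=0$ and $x_3=0$ form a subregular description of a union $S$ of two rays in $\mathbb R^3$. Suppose that a single function $h$, regular at $0$, also did so at $0$. The complement of $S$ in a ball about $0$ is connected, so $h$ does not change sign near $0$. Then $h'(0,\cdot)$ is a sublinear function of one sign whose zero set is $S$. This is impossible: a nonnegative sublinear function has a convex zero set, and a nonpositive one is identically zero.

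Neither condition in Definition 3.1 implies the other.

**Example 3.2.** For $S=\{0\}\cup\{1/k:k\ge1\}$ and $x_0=0$, we have $T=C=\mathbb R_+$, so (F2) holds. Condition (F1) fails at the midpoints of the gaps.

Now let $x_0=0$ and
$$S=\{x\in\mathbb R^2:\ x_1\ge0,\ 0\le x_2\le x_1^2\}\cup(\{0\}\times\mathbb R_+).$$
Here $C=\mathbb R^2_+$ and $T$ is its boundary. Given $x,y\in S$ and $w$, let $w'$ be the projection of $w$ onto $[0,y_1]\times[0,y_2]$. Then
$$|w-w'|\le d_C(w-x)+d_C(y-w),\qquad d_S(w')\le y_1^2-(w_1')^2\le2|y|\,|y-w|.$$
So (F1) holds. But $S$ has interior points arbitrarily near $0$, so $PT(S,0)=\mathbb R^2$, and (F2) fails at $v=(1,1)$. Thus $S$ has no equi-regular subregular description, although its contingent cone has one.

**Remark 3.1.** The Mangasarian-Fromovitz condition of [1] also asks that $DH(x_0,\cdot)$ be concave, meaning that its graph is convex. For Lipschitz $H$, the set $DH(x_0,v)$ consists of the cluster values of $\Delta_tH(x_0,v)$ as $t\downarrow0$.

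For an equi-regular subregular description, this assumption forces $H=0$ near $x_0$. Indeed, it gives $DH(x_0,v)+DH(x_0,-v)\subset\{0\}$. Both sets are nonempty subsets of $\mathbb R_+$, so $H'(x_0,\cdot)=0$ and $T=\mathbb R^n$. Taking $x=y$ nearest to $w$ in (F1), we get $d_S(w)\le2\varepsilon d_S(w)$ near $x_0$. For this reason we do not impose concavity below.

Consider now the problem of [1], with locally Lipschitz data:
$$\text{(P)}\qquad\min\,(f_1,\dots,f_m)\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J).$$
Let $\Omega$ be its feasible set, $G=\sup_ig_i$ and $G^+=\max\{G,0\}$. A point $x_0\in\Omega$ is *locally weakly efficient* if no nearby feasible point strictly decreases every $f_k$.

**Corollary 3.1.** *Let $x_0\in\Omega$. Suppose that $G^+$ is Lipschitz near $x_0$ and regular at $x_0$, that $(h_j)$ is equi-regular at $x_0$, and that $\max\{G^+,H\}$ is metrically subregular at $x_0$. Then $\Omega=\{p=q=0\}$ for two Lipschitz functions that are regular at $x_0$ and satisfy the Abadie condition*
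$$T(\Omega,x_0)=\{v:\ p^\circ(x_0,v)=q^\circ(x_0,v)=0\}.$$
*If $x_0$ is locally weakly efficient, there is $\ell>0$ such that for every $\xi\in\partial_Cq(x_0)$ there are $\alpha_k\ge0$, with $\sum_k\alpha_k=1$, satisfying*
$$0\in\sum_{k=1}^m\alpha_k\partial_Cf_k(x_0)+\ell\,\partial_Cp(x_0)-\ell\xi.$$

***Proof.*** Apply Theorem 3.1 to the family consisting of $G^+$ and the $h_j$. The derivatives $p'(x_0,\cdot)$ and $q'(x_0,\cdot)$ vanish on $T(\Omega,x_0)$, because $p$ and $q$ are Lipschitz and vanish on $\Omega$. The opposite inclusion follows from $d_\Omega\le p-q$.

Let $\ell>0$ be a Lipschitz constant of $\phi=\max_k(f_k-f_k(x_0))$ near $x_0$. Since $\phi\ge0$ at nearby points of $\Omega$, we have $0\le\phi+\ell d_\Omega\le\phi+\ell p-\ell q$ near $x_0$. The regularity of $q$ gives
$$\ell q^\circ(x_0,\cdot)\le\phi^\circ(x_0,\cdot)+\ell p^\circ(x_0,\cdot).$$
Hence $\ell\partial_Cq(x_0)\subset\partial_C\phi(x_0)+\ell\partial_Cp(x_0)$. Finally, $\partial_C\phi(x_0)\subset\operatorname{co}\bigcup_k\partial_Cf_k(x_0)$ by [9, Proposition 2.3.12]. □

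The original system may violate the Abadie condition under these assumptions. The convex equations $\max\{|x|-1/j,0\}=0$ on $\mathbb R$ are an example.

Theorem 3.1 gives regularity of $p$ and $q$ at $x_0$ only. A stronger uniformity assumption gives regularity at every point, and a constant depending only on $n$.

**Theorem 3.2.** *Let $U\subset\mathbb R^n$ be bounded, open and convex, and let $H$ be bounded on $U$. Suppose that there are $\theta\in C^1(\mathbb R^n)$ with $\theta(0)=0$, and uniformly bounded vectors $a_j(x)$, such that*
$$h_j(y)\ge h_j(x)+\langle a_j(x),y-x\rangle-\theta(y-x)\qquad(j\in J,\ x,y\in U).\tag{11}$$
*Then there are locally Lipschitz functions $p\ge0$ and $q$, regular at every point of $U$, such that*
$$\max\{p,|q|\}\le H\le(2n+1)\max\{p,|q|\}\quad\text{on }U.$$
*If $\theta=0$, then $p$ and $q$ can be taken convex. In this convex statement, with $p\ge0$, the constant $2n+1$ is best possible.*

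We call families satisfying these assumptions *uniformly lower-$C^1$*. The choices $\theta=0$ and $\theta=c|\cdot|^2$ correspond to convex and uniformly weakly convex families.

***Proof.*** **Step 1.** Put $\underline h=\inf_jh_j$, $\overline h=\sup_jh_j$ and $A_x=\operatorname{cl}\operatorname{co}\{a_j(x):j\in J\}$. By (11),
$$\overline h(y)\ge\underline h(x)+\langle b,y-x\rangle-\theta(y-x)\qquad(b\in A_x).\tag{12}$$

We use the classical derivation of the Minkowski-Radon theorem from Helly's theorem [12]. Any $n+1$ of the compact convex sets $a+nA_x$, $a\in A_x$, contain the sum of the corresponding points $a$. So all these sets have a common point, which we write as $(n+1)c(x)$. Define
$$q(y)=\sup_{x\in U}\{\underline h(x)+\langle c(x),y-x\rangle-\theta(y-x)\},\qquad p=\max\{\overline h,0\}.$$
For each $j$ we have $(n+1)c(x)=a_j(x)+nb$ for some $b\in A_x$. Adding (11) to $n$ times (12) gives $(n+1)q\le h_j+n\overline h$. The choice $x=y$ gives $q\ge\underline h$. Thus
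$$\underline h\le q\le\frac{\underline h+n\overline h}{n+1}\le\overline h.$$
Since $H=\max\{\overline h,-\underline h\}$ and $-\underline h\le n\overline h-(n+1)q$, both estimates follow.

Each of $q$ and $\overline h$ is a supremum of functions $y\mapsto\beta+\langle a,y-x\rangle-\theta(y-x)$ over a bounded set of parameters $(\beta,a,x)$, which may be replaced by its closure. Such a maximum is lower-$C^1$, hence locally Lipschitz and regular [3, Theorem 10.31]. It is convex if $\theta=0$. These properties pass from $\overline h$ to $p$.

**Step 2.** Let $1\le c<2n+1$ and $\gamma=1/(2n+1)$. Choose $\eta>0$ with $\gamma+2\eta<1/c$. Take a simplex with vertices $z_0,\dots,z_n$, barycenter $z$ and barycentric coordinates $\beta_0,\dots,\beta_n$. Put
$$h_k=\max\{\gamma-(1+\gamma)\beta_k,\ (\beta_k-1)/\eta-1\},\qquad k=0,\dots,n.$$
Let $y_k$ have coordinates $\beta_k=1+\eta$ and $\beta_l=-\eta/n$ for $l\ne k$, and let $U$ be a ball containing all $y_k$. Then
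$$H(z)=\gamma,\qquad H(z_k)=1,\qquad H(y_k)\le\gamma+2\eta,\qquad z_k\in[z,y_k].$$

Suppose that convex functions $p\ge0$ and $q$ satisfy the estimates with $c$ in place of $2n+1$. By convexity, $p(z_k)$ and $q(z_k)$ are at most $\gamma+2\eta<1/c$. Since $H(z_k)=1$, we must have $q(z_k)\le-1/c$ for every $k$. Hence $q(z)\le-1/c<-H(z)$, a contradiction. □

**Remark 3.2.** Theorem 3.2 does not assume feasibility, and the system in Step 2 has no solution. Homogenizing it gives a feasible system in one more variable. So for feasible convex systems in $\mathbb R^n$, $n\ge2$, the best constant lies between $2n-1$ and $2n+1$.

Finally, let $K\subset\mathbb R^N$ be a closed convex cone, with dual cone $K^*=\{b:\langle a,b\rangle\ge0\ \forall a\in K\}$ and complementarity set
$$S_K=\{(a,b)\in K\times K^*:\ \langle a,b\rangle=0\}.$$
The components of the natural residual $a-\operatorname{proj}_K(a-b)$ always form a subregular description of $S_K$. We determine when some description can also be regular.

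**Theorem 3.3.** *The set $S_K$ has an equi-regular subregular description at the origin if and only if $K$ is polyhedral.*

***Proof.*** Here $T=S_K$ and $C=K\times K^*$. Suppose that a description exists. By Theorem 3.1 and (2),
$$d_{S_K}(a,tb)\le\kappa\,d_{S_K}(a+a',tb)\qquad(a,a'\in K,\ b\in K^*,\ t>0).$$
Put $F=K\cap b^\perp$. We have $d_{S_K}(a,tb)\le d_F(a)$. If $(a_t,b_t)\in S_K$ is nearest to $(a,tb)$, then $a_t$ is bounded and $b_t/t\to b$ as $t\to\infty$, so every cluster point of $a_t$ lies in $F$. Hence $d_{S_K}(a,tb)\to d_F(a)$, and
$$d_F(a)\le\kappa\,d_F(a+a')\qquad(a,a'\in K)\tag{13}$$
for every exposed face $F$ of $K$. This inequality passes to the pointed cone $K\cap(K\cap-K)^\perp$, so we may assume that $K$ is pointed.

Suppose that $K$ has infinitely many exposed rays. Choose exposed rays $F_k=\mathbb R_+e_k$ with unit vectors $e_k\to e$ and $e_k\ne e$. Apply (13) with $a=e/2$ and $a'=\operatorname{proj}_K(e_k-e/2)$. By Lemma 2.1,
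$$|e_k-e|/4\le d_{F_k}(e/2)\le\kappa\,d_K(e_k-e/2)=o(|e_k-e|),$$
a contradiction. A nonzero pointed closed convex cone is the closed convex hull of its exposed rays [10, Corollary 18.7.1]. So $K$ is polyhedral.

Conversely, let $K$ be polyhedral, and write $C=\{w:\langle c_i,w\rangle\le0\ \forall i\}$ with finitely many $c_i$. If $w,w'\in C$ and $w+w'\in S_K$, then $w\in S_K$. Hence $S_K$ is a finite union of faces $C\cap u_l^\perp$, where $\langle u_l,\cdot\rangle\le0$ on $C$. The convex functions
$$p(w)=\max\{0,\max_i\langle c_i,w\rangle\},\qquad q(w)=\max_l\langle u_l,w\rangle$$
vanish on $S_K$. Apply Hoffman's error bound for linear systems [13] to a face whose index attains the maximum in $q(w)$. This gives $d_{S_K}\le\tau\max\{p,|q|\}$ for some $\tau$. □

In particular, semidefinite complementarity of order at least $2$, and second-order cone complementarity in dimension at least $3$, cannot be written near the origin as finitely many Clarke regular equations in $(a,b)$ with a linear error bound.

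## LIST OF ABBREVIATIONS

SIP: Semi-infinite programming
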